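# On the Optimality of Pruning among Low Rank and Sparse Decompositions of Gaussian Weights at High Compression Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Low-rank and sparse decomposition contains pruning as a special case, and is often expected to improve on it. We prove that it cannot do so for independent Gaussian weights at high compression rates. Error is measured in the Frobenius norm, and storage by the number of parameters. With probability exponentially close to one, magnitude pruning is the unique optimal decomposition at every compression rate of at least $50\times$. This covers all matrix shapes and all ranks, with no bound or incoherence condition on the low-rank component. The proof rests on a dimension-free inequality, obtained from the volume growth of complex varieties, which applies to any fixed polynomial factorization. For Gaussian weights, factorizations of degree $d$ cannot beat pruning beyond a rate of $O(d\ln^{3/2}d)$, and we construct some that beat it up to the rate $d^{1-o(1)}$. For independent weights with any common symmetric unimodal density of unbounded support, pruning is also optimal at sufficiently high rates, although our constants are then very large. For uniform weights, this fails at every rate.*

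## 1. Introduction

Yu et al. [15] compress a weight matrix $W\in\mathbf R^{m\times k}$ into a matrix $L$ of rank $r$ plus a matrix $S$ with $c$ non-zero entries, at a cost of $(m+k)r+c$ parameters. They report higher compression rates than those of pruning [7], and the same decomposition is now used for large language models [9, 17]. The problem is non-convex and is solved heuristically. It is therefore natural to ask how much a perfect solver could gain over pruning with the same storage.

The tables in [15] suggest that the answer depends on the layer. Most convolutional layers spend about half of their budget on $L$, while every fully connected layer has $L=0$. This could reflect a weakness of the solver. A low-rank term does more than approximate the discarded weights: it also changes which weights should be discarded. Its entries can even be arbitrarily large, provided that $S$ cancels them, and such cancellations can be necessary for approaching the optimum [13].

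Here we show that, on independent Gaussian weights at high compression rates, none of this freedom helps. The argument compares two prices. Suppose that the weights have unit variance and are pruned at a threshold $\tau$. Giving up one retained weight adds at least $\tau^2$ to the error, and $\tau^2$ grows with the compression rate. We prove that, for $\tau\ge2.3$, one parameter of $L$ is worth at most $5.1$, even after the support of $S$ is chosen again. Once $\tau^2>5.1$, the best rank is exactly zero.

This conclusion needs a bound with no logarithm of the dimension, since $\tau$ stays fixed as the matrix grows. We obtain one by extending the factors to complex values, where a supremum can be replaced by an integral. The integral is then controlled by the degree of the factorization alone.

The method has three further consequences. (a) If Gaussian noise is added to a matrix of rank $r_0$, the useful rank at high thresholds is bounded by a multiple of $r_0$, and the multiple tends to one as the threshold grows. (b) On Gaussian weights, the highest rate at which some factorization of degree $d$ can beat pruning is $d^{1+o(1)}$. (c) Pruning remains optimal, at sufficiently high rates, for all symmetric unimodal densities with unbounded support, including those without a mean.

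Our results concern reconstruction error for uncorrelated input features, prior to any retraining. They make no claim about a particular trained network.

## 2. Related Work

**Compression by pruning and low rank.** Most work on this decomposition develops algorithms [9, 15, 17]. The closest analysis that we know is Theorem 3 of Zhang et al. [16]. For Gaussian weights, it shows that adding the rank-$r$ SVD of the pruning residual multiplies the expected error by at most $1-r/\min(m,k)$. That result fixes the mask and does not charge the factors to the budget. We give a lower bound over all masks and factors at equal storage.

**Lower bounds for decompositions.** Bertsimas et al. [2] compute optimality certificates for a given matrix, and Szolnoky [12] does so for row-sparse components. Statistical analyses such as [1] give rates up to constant factors, under a bound on the entries of $L$. Zhang and Saab [18] prove lower bounds for quantization plus low rank. They must bound $L$, because an unrestricted rank-one matrix can absorb the entire quantization error. Our results show that the sparse model behaves differently, and they identify its exact minimizer.

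**Complexity of polynomial families.** The covering bound of Zhang and Kileel [19] for a polynomial image with $P$ parameters in $\mathbf R^N$ contains a term of order $P\ln N$. Such a term exceeds the price $\tau^2P$ in large dimensions, so it cannot decide our question.

We borrow several ideas. The equivalence between a cardinality penalty and a truncated loss is standard; see [11]. Demmel [6] combined lower and upper volume bounds for complex varieties to study condition numbers. Our random deletion of coordinates resembles the sampling method of Clarkson and Shor [4], and our first example is a sparse regression code in the style of [14]. What is new, to our knowledge, is Proposition 1, which uses these volume bounds to control all supports at once, together with the optimality results that follow from it.

## 3. Compression Model

Let $N=mk$. With the parameter count of [15] and a budget $B$, we have the model

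$$
\begin{aligned}
\min_{L,S}\quad&\|W-L-S\|_F^2,\\
s.t.\quad&(m+k)\operatorname{rank}(L)+\operatorname{card}(S)\le B.
\end{aligned}\tag{1}
$$

The compression rate is $N/B$. If the input feature $x$ satisfies $\mathbb E\,xx^\top=I$, the objective is the expected feature map reconstruction error $\mathbb E_x\|(W-L-S)x\|_2^2$ of [15]. A positive diagonal second moment $\Sigma$ is handled by replacing $W$ with $W\Sigma^{1/2}$, since scaling columns preserves rank and cardinality.

More generally, a *factorization of degree $d$* is a map $F:\mathbf R^P\to\mathbf R^N$ whose coordinates are polynomials of degree at most $d$. It is fixed before $W$ is drawn, and the approximation $F(z)+S$ costs $P+\operatorname{card}(S)$ parameters. The map $(U,V)\mapsto UV$ has $d=2$ and $P=(m+k)r$. Sums of Kronecker products have $d=2$, and the Tucker-2 format of [8] has $d=3$. We index the entries of a matrix by $i\in[N]$.

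**A special case.** Magnitude pruning at a threshold $\tau>0$ keeps the entries with $|W_i|>\tau$. Let $B_\tau$ be their number and $E_\tau$ the resulting error. With the truncated loss $\ell(x)=\min(|x|^2,\tau^2)$, we have

$$E_\tau=\sum_i\ell(W_i)-\tau^2B_\tau .$$

We define the *gain* of a matrix $X$ as

$$G_\tau(X)=\sum_i\big[\ell(W_i)-\ell(W_i-X_i)\big].$$

For all $X$ and $S$, an entrywise comparison gives $\|W-X-S\|_F^2+\tau^2\operatorname{card}(S)\ge\sum_i\ell(W_i-X_i)$. Therefore, for any number $P$,

$$
\operatorname{card}(S)\le B_\tau-P\quad\Longrightarrow\quad\|W-X-S\|_F^2\ge E_\tau+\tau^2P-G_\tau(X).\tag{2}
$$

Thus, a factorization can beat pruning only if it gains more than $\tau^2$ per parameter.

## 4. Theoretical Analysis

All proofs are given in the Supplementary Material. Throughout, $g$ denotes a standard Gaussian variable.

### 4.1. Analysis on Gaussian Weights

The central estimate is the following.

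**Proposition 1.** *Suppose that $W$ has independent $\mathcal N(0,1)$ entries. Let $\tau>0$, $0<\theta<1/2$, and*

$$p=\mathbb E\big(1-e^{\theta(g^2-\tau^2)}\big)_+ .$$

*For every factorization $F$ of degree $d\ge1$ with $P\ge1$ parameters,*

$$
\mathbb E\exp\Big(\theta\sup_{z\in\mathbf R^P}G_\tau(F(z))\Big)\le\left(\frac{d(1-\theta)}{(1-2\theta)\,p}\right)^{P}.\tag{3}
$$

The right side depends neither on $N$ nor on the coefficients of $F$. Taking $d=2$, we can solve model (1) exactly.

**Theorem 1.** *There exist absolute constants $C,c_0>0$ with the following property. Let $W\in\mathbf R^{m\times k}$ have independent $\mathcal N(0,1)$ entries. With probability at least $1-Ce^{-c_0(m+k)}$, both of the following hold.*

*(a) For every $\tau\ge2.3$ and every pair $(L,S)$ that is feasible for the budget $B_\tau$ and has $r=\operatorname{rank}(L)\ge1$,*

$$\|W-L-S\|_F^2\ge E_\tau+(\tau^2-5.1)(m+k)r .$$

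*(b) For every integer budget $B\le mk/50$, the unique solution of (1) is $L=0$ with $S$ equal to $W$ on its $B$ largest entries in magnitude and zero elsewhere.*

**Remark 1.** The proof shows that $G_\tau(L)\le5.1(m+k)\operatorname{rank}(L)$ for all $\tau\ge2.3$. In this bound, $5.1$ cannot be replaced by a constant below $2$. Indeed, for $m=k$ and $\tau\to\infty$, the rank-one SVD gains $\sigma_{\max}(W)^2=(2+o(1))(m+k)$.

**Remark 2.** We do not claim that $50\times$ is the smallest valid rate. The most compressed layers in [15] are at $25\times$, a factor of two outside our range. As in [15], indices are not counted. If each sparse entry costs $\kappa$ parameters instead, the same proof gives the optimality of pruning whenever $\tau\ge2.3$ and $\tau^2>5.1\kappa$.

Since $F$ may have a constant term, we can also treat weights that do contain a low-rank signal.

**Corollary 1.** *Let $W=L_0+Z$, where $L_0$ is a fixed matrix of rank $r_0$ and $Z$ has independent $\mathcal N(0,1)$ entries. Let $S_\tau$ be $Z$ pruned at the threshold $\tau$. With probability at least $1-Ce^{-c_0(m+k)}$, for every $\tau\ge2.3$, any pair $(L,S)$ whose cost and error are both at most those of $(L_0,S_\tau)$ satisfies*

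$$\operatorname{rank}(L)\le\frac{\tau^2}{\tau^2-5.1}\,r_0 .$$

Next, we replace the low-rank component by an arbitrary factorization.

**Theorem 2.** *Let $W$ have independent $\mathcal N(0,1)$ entries, and let $F$ be a factorization of degree $d\ge2$ with $P\ge1$ parameters. Suppose that*

$$\tau^2\ge2\ln d+2\ln(2+\ln d)+5 .$$

*With probability at least $1-e^{-P/5}$, all $z$ and $S$ with $P+\operatorname{card}(S)\le B_\tau$ satisfy*

$$\|W-F(z)-S\|_F^2\ge E_\tau+P/3 .$$

**Remark 3.** The rate associated with $\tau$ is $1/\Pr(|g|>\tau)$, which has order $\tau e^{\tau^2/2}$. So Theorem 2 applies from a rate of $O(d\ln^{3/2}d)$ onwards. Theorem 4 shows that the exponent of $d$ is optimal.

### 4.2. Analysis on Other Distributions

**Theorem 3.** *Suppose that the entries of $W$ are independent, and that each has an even density which is non-increasing on $[0,\infty)$. The densities may differ. Let $F$ be a factorization of degree $d\ge1$ with $P\ge1$ parameters, and suppose that*

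$$\mathbb E\min(W_i^2/\tau^2,1)\le(8d)^{-20}\quad\text{for all }i.\tag{4}$$

*With probability at least $1-(8d)^{-P}$, all $z$ and $S$ with $P+\operatorname{card}(S)\le B_\tau$ satisfy*

$$\|W-F(z)-S\|_F^2\ge E_\tau+\tau^2P/2 .$$

**Remark 4.** Take $d=2$ and a union bound over the rank. Under (4), pruning is then the unique solution of (1) with the budget $B_\tau$, with probability at least $1-2\cdot16^{-(m+k)}$.

For a fixed density, the left side of (4) tends to zero as $\tau\to\infty$. If the support is unbounded, every threshold corresponds to a finite rate. Hence pruning is optimal beyond a finite rate, independent of $m$ and $k$, for Laplace, Student and Cauchy weights alike. The constant in (4) is far too small for numerical use, and this conclusion is only qualitative.

## 5. Examples

In this section, we give two examples that limit how far the above results can be extended. Let $\mu_d$ be the expected maximum of $d+1$ independent standard Gaussians, so that $\mu_d^2=(2+o(1))\ln d$.

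**Theorem 4.** *Fix $d\ge2$ and $0<\tau<\mu_d$. There exist $\alpha,\gamma>0$ and, for all large $N$, a factorization $F$ of degree $d$ with $P=\lfloor\alpha N\rfloor$ parameters such that the following holds. If $W$ has independent $\mathcal N(0,1)$ entries, then with probability tending to one there are $z$ and $S$ with*

$$P+\operatorname{card}(S)\le B_\tau,\qquad\|W-F(z)-S\|_F^2\le E_\tau-\gamma P .$$

Together, Theorems 2 and 4 place the critical threshold for degree $d$ at $\tau^2=(2+o(1))\ln d$. The critical compression rate is therefore $d^{1+o(1)}$.

The second example shows that a high rate alone cannot replace condition (4).

**Theorem 5.** *Fix $0<\tau<1$, and let $W\in\mathbf R^{m\times m}$ have independent entries uniform on $[-1,1]$. There exists $\gamma>0$ such that, with probability tending to one, some pair $(L,S)$ with $\operatorname{rank}(L)=1$ is feasible for the budget $B_\tau$ and has error at most $E_\tau-\gamma m^{3/2}$.*

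Here the rate is $1/(1-\tau)$, which can be any number greater than one.

## 6. Conclusion

For independent Gaussian weights at rates of at least $50\times$, no solver for the low-rank and sparse model can improve on magnitude pruning, with high probability. Other polynomial factorizations can postpone this point only by a factor nearly linear in their degree. A reconstruction gain observed in this regime is thus evidence that the weights or the input features depart from the assumed model. We leave open the smallest rate for which Theorem 1(b) holds, and the extension to correlated input features.

## Supplementary Material

### A. A General Moment Bound

We use two classical facts about a closed complex submanifold $\mathcal V\subset\mathbf C^M$ of complex dimension $P$. Integrals are taken with respect to its $2P$-dimensional volume, and $\mathcal B(x,R)$ is a Euclidean ball.

- *Mean value inequality.* If $h$ is holomorphic on $\mathcal V$ and $x\in\mathcal V$, then
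$$\int_{\mathcal V\cap\mathcal B(x,R)}|h|^2\ge|h(x)|^2\,\frac{\pi^PR^{2P}}{P!}.$$
This is the mean value inequality for non-negative subharmonic functions on minimal submanifolds [5, Chapter 1]. It applies because complex submanifolds are minimal and $|h|^2$ is subharmonic.

- *Volume growth.* If $\mathcal V$ is algebraic, then for every $x\in\mathbf C^M$,
$$\operatorname{vol}(\mathcal V\cap\mathcal B(x,R))\le\deg(\mathcal V)\,\frac{\pi^PR^{2P}}{P!}.$$
See [3, Chapter 3].

**Lemma 1.** *Let $\Psi:\mathbf C^P\to\mathbf C^M$ be a polynomial map of degree at most $d$ whose first $P$ coordinates are non-zero multiples of $z_1,\dots,z_P$. Let $J_\Psi=\det(\Psi'^*\Psi')$. For every entire function $h$ and every $z^0\in\mathbf C^P$,*

$$|h(z^0)|^2\le\pi^{-P}\int_{\mathbf C^P}|h(z)|^2e^{-\|\Psi(z)-\Psi(z^0)\|^2}J_\Psi(z)\,dz,\tag{5}$$

$$\pi^{-P}\int_{\mathbf C^P}e^{-\|\Psi(z)\|^2}J_\Psi(z)\,dz\le d^P.\tag{6}$$

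*Proof.* The image $\mathcal V$ of $\Psi$ is the graph of a polynomial map. It is therefore a closed algebraic submanifold, with volume element $J_\Psi\,dz$. An affine subspace of codimension $P$ pulls back to $P$ equations of degree at most $d$. By Bézout's theorem these have at most $d^P$ isolated solutions, so $\deg(\mathcal V)\le d^P$.

Now integrate the two facts against $2Re^{-R^2}dR$. Both claims follow from $\int_t^\infty2Re^{-R^2}dR=e^{-t^2}$ and $\int_0^\infty2R^{2P+1}e^{-R^2}dR=P!$. ∎

The next lemma reduces the problem to two inequalities for a single weight.

**Lemma 2.** *Let $W$ have independent entries. Fix $\theta>0$, $0<b\le1$, $A\ge(1+b)/(2b)$, and a measurable function $s:\mathbf R\to(0,1]$. Put $\lambda=\theta(1+b)/2$. For $x=u+\mathrm iv\in\mathbf C$, define*

$$q_i(x)=s(W_i)^2\big[(W_i-u)^2+bv^2\big].$$

*Suppose that, for each $i$, there is a bounded random variable $\omega_i\ge0$ such that, for all $x\in\mathbf C$,*

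$$\mathbb E\,e^{\theta\ell(W_i)-\theta\min(q_i(x),\tau^2)}\le\mathbb E\,e^{-\omega_i|x|^2},\tag{7}$$

$$\mathbb E\big[\lambda s(W_i)^2e^{\theta\ell(W_i)-\theta q_i(x)}\big]\le A\,\mathbb E\big[\omega_ie^{-\omega_i|x|^2}\big].\tag{8}$$

*Then every factorization $F$ of degree $d\ge1$ with $P$ parameters satisfies*

$$\mathbb E\exp\Big(\theta\sup_zG_\tau(F(z))\Big)\le(dA)^P .$$

*Proof.* Extend $F$ to $\mathbf C^P$, fix $\delta>0$, and let $\Phi(z)=(\delta z,F(z))$. Let $D$ index the first $P$ coordinates of $\Phi$, and let $[N]$ index the others. Write $s_i=s(W_i)$ for $i\in[N]$. For $i\in D$, set $s_i=1$, $q_i(x)=u^2+bv^2$ and $\omega_i=\theta b$. Since $b\le1$ and $\lambda\le A\theta b$, we have

$$e^{-\theta q_i(x)}\le e^{-\omega_i|x|^2},\qquad\lambda e^{-\theta q_i(x)}\le A\omega_ie^{-\omega_i|x|^2}\qquad(i\in D).\tag{9}$$

For a set $I\subset D\cup[N]$ of size $P$, let $J_I=|\det\Phi_I'|^2$, where $\Phi_I$ consists of the coordinates in $I$.

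*Step 1: fixing the support.* Fix $W$ and a real point $z^0$. Let

$$K=D\cup\{i\in[N]:|W_i-F_i(z^0)|\le\tau\},$$

and let $c=|[N]\setminus K|$. Since $s_i\le1$,

$$H(z^0):=\sum_{i\in[N]}\ell(W_i-F_i(z^0))+\delta^2\|z^0\|^2\ge\sum_{i\in K}q_i(\Phi_i(z^0))+\tau^2c .$$

The polynomial $\theta q_i(x)-\lambda s_i^2|x-\Phi_i(z^0)|^2$ has Laplacian $s_i^2(2\theta+2\theta b-4\lambda)=0$. It is therefore the real part of a holomorphic polynomial in $x$. With $\Psi=(\sqrt\lambda\,s_i\Phi_i)_{i\in K}$, it follows that

$$\prod_{i\in K}e^{-\theta q_i(\Phi_i(z))}=|h(z)|^2e^{-\|\Psi(z)-\Psi(z^0)\|^2}$$

for an entire function $h$. We apply (5) and expand $J_\Psi$ by the Cauchy–Binet formula. This gives

$$e^{-\theta H(z^0)}\le\pi^{-P}e^{-\theta\tau^2c}\int\sum_{I\subset K}J_I\prod_{i\in I}\lambda s_i^2\prod_{i\in K}e^{-\theta q_i}\,dz.$$

Here and below, $q_i$ is evaluated at $\Phi_i(z)$, and all sets $I$ have size $P$.

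*Step 2: removing the support.* Each $i\in[N]\setminus I$ contributes either $e^{-\theta q_i}$ or $e^{-\theta\tau^2}$. Both are at most $e^{-\theta\min(q_i,\tau^2)}$. After this replacement, we enlarge the sum to all $I\subset D\cup[N]$ and obtain

$$e^{-\theta H(z^0)}\le\pi^{-P}\int\sum_IJ_I\prod_{i\in I}\lambda s_i^2e^{-\theta q_i}\prod_{i\in D\setminus I}e^{-\theta q_i}\prod_{i\in[N]\setminus I}e^{-\theta\min(q_i,\tau^2)}\,dz .$$

The right side no longer depends on $z^0$ or on $K$.

*Step 3: averaging.* Take the supremum over real $z^0$, multiply by $\prod_{i\in[N]}e^{\theta\ell(W_i)}$, and take expectations. For fixed $z$ and $I$, the factors are independent. Choose the $\omega_i$ independently. By Tonelli's theorem and (7)–(9),

$$\mathbb E\exp\Big(\theta\sup_{z^0}\big[G_\tau(F(z^0))-\delta^2\|z^0\|^2\big]\Big)\le\frac{A^P}{\pi^P}\,\mathbb E_\omega\int\sum_IJ_I\prod_{i\in I}\omega_i\;e^{-\sum_i\omega_i|\Phi_i|^2}dz .$$

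Let $\Psi_\omega=(\sqrt{\omega_i}\,\Phi_i)_{i\in D\cup[N]}$. By the Cauchy–Binet formula again, the last integrand equals $J_{\Psi_\omega}e^{-\|\Psi_\omega\|^2}$. Since $\omega_i>0$ on $D$, inequality (6) applies for every $\omega$. The right side is thus at most $(dA)^P$. Letting $\delta\downarrow0$ and using monotone convergence completes the proof. ∎

### B. Proofs for Gaussian Weights

**Proof of Proposition 1.** We apply Lemma 2 with $s\equiv1$ and $b=1-2\theta$, so that $\lambda=\theta(1-\theta)$. Let $\omega_i=\theta b$ with probability $p$, and $\omega_i=0$ otherwise. Set

$$A=\frac{\lambda}{p\theta b}=\frac{1-\theta}{(1-2\theta)p}\ge\frac{1+b}{2b}.$$

Write $q(x)=(g-u)^2+bv^2$. Since $\ell(g)\le g^2$,

$$\mathbb E\,e^{\theta\ell(g)-\theta q(x)}\le e^{-\theta bv^2}\,\mathbb E\,e^{2\theta gu-\theta u^2}=e^{-\theta b|x|^2}.$$

This proves (8).

For (7), we use

$$e^{-\theta\min(q(x),\tau^2)}\le e^{-\theta\tau^2}+e^{-\theta bv^2}\big(e^{-\theta(g-u)^2}-e^{-\theta\tau^2}\big)_+ .$$

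Since $\mathbb E\,e^{\theta\ell(g)-\theta\tau^2}=1-p$, it suffices to prove that

$$T(u):=\mathbb E\Big[e^{\theta\ell(g)}\big(e^{-\theta(g-u)^2}-e^{-\theta\tau^2}\big)_+\Big]\le pe^{-\theta bu^2}.$$

Define

$$\phi_1(y)=e^{-\theta(y^2-\tau^2)_+},\qquad\phi_2(y)=\big(1-e^{\theta(y^2-\tau^2)}\big)_+ .$$

Both functions are even and log-concave; $\phi_2$ is concave on its support. Shifting the Gaussian variable gives

$$T(u)=\mathbb E\big[e^{2\theta gu-\theta u^2}\phi_1(g)\phi_2(g-u)\big]=e^{-\theta bu^2}\,\mathbb E\big[\phi_1(g+2\theta u)\,\phi_2(g-bu)\big].$$

Prékopa's theorem [10] states that marginals of log-concave functions are log-concave. The last expectation is therefore log-concave in $u$. It is also even, so its maximum is at $u=0$. There it equals $\mathbb E\,\phi_2(g)=p$, because $\phi_1=1$ on the support of $\phi_2$. ∎

**Proof of Theorem 1.** Put $n=m+k$. By increasing $C$, we may assume that $n\ge20$. For $\theta=3/8$,

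$$p=\Pr(|g|\le\tau)-2e^{-3\tau^2/8}\Pr(|g|\le\tau/2).$$

By its definition, $p$ increases with $\tau$. At $\tau=2.3$, it exceeds $0.9785-2(0.1376)(0.7499)>0.77$.

For $F(U,V)=UV$, the base on the right side of (3) is $5/p$, and $\frac83\ln(5/0.77)<4.99$. Markov's inequality gives, for each $\tau\ge2.3$ and $r\ge1$,

$$\Pr\Big(\sup_{\operatorname{rank}(L)\le r}G_\tau(L)>5.04\,rn\Big)\le e^{-0.018\,rn}.$$

We take a union bound over $r\ge1$ and the grid $\tau^2=5.29+j/N$, $0\le j\le Nn$. We also require that $\max_iW_i^2\le n$. Since $N\le n^2$, the total failure probability is exponentially small in $n$.

Each summand of $G_\tau$ is $1$-Lipschitz in $\tau^2$, being a difference of two non-decreasing $1$-Lipschitz functions. Rounding $\tau^2\in[5.29,n]$ to the grid thus changes $G_\tau$ by at most $1\le0.05n$. For $\tau^2>n$, the terms $\ell(W_i)$ no longer change, so $G_\tau\le G_{\sqrt n}$. Consequently,

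$$G_\tau(L)\le5.1\,rn\qquad\text{for all }\tau\ge2.3,\ r\ge1,\ \operatorname{rank}(L)\le r.\tag{10}$$

Part (a) follows from (2) with $P=rn$.

For (b), note that $\Pr(|g|>2.3)>0.021$ and $N\ge n/2$. By Hoeffding's inequality, $B_{2.3}\ge N/50$ except with probability exponentially small in $n$. The magnitudes $|W_i|$ are almost surely distinct, so every integer $B\le N/50$ equals $B_\tau$ for some $\tau\ge2.3$. Since $2.3^2>5.1$, part (a) excludes every $L\ne0$. For $L=0$, keeping the $B$ largest entries is the unique optimum. ∎

**Proof of Corollary 1.** Define $G_\tau$, $B_\tau$ and $E_\tau$ from $Z$. The proof of (10) applies unchanged to $F(U,V)=UV-L_0$. Hence $G_\tau(L-L_0)\le5.1rn$ whenever $r=\operatorname{rank}(L)\ge1$.

The cost condition gives $\operatorname{card}(S)\le B_\tau-(r-r_0)n$. By (2), the error of $(L,S)$ is at least

$$E_\tau+\tau^2(r-r_0)n-5.1rn .$$

The error of $(L_0,S_\tau)$ is $E_\tau$, so $(\tau^2-5.1)r\le\tau^2r_0$. The case $r=0$ is immediate. ∎

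**Proof of Theorem 2.** Let $t=\ln d$ and $\theta=(1+t)/(4+2t)\ge1/4$. Then $1-2\theta=1/(2+t)$. Since $\tau^2\ge7$,

$$p\ge\Pr(|g|\le1)\,(1-e^{-3/2})>1/2 .$$

The base in (3) is therefore at most $\beta=1.5\,d(2+t)$. We have $\ln\beta=t+\ln3+\ln(1+t/2)\le1.5(1+t)$, so

$$\frac{\ln\beta}{\theta}=\Big(2+\frac2{1+t}\Big)\ln\beta\le2t+2\ln(2+t)+2\ln1.5+3\le\tau^2-1.18 .$$

By Markov's inequality, $\sup_zG_\tau(F(z))\le(\tau^2-0.38)P$ except with probability $e^{-0.8\theta P}\le e^{-P/5}$. Now apply (2). ∎

### C. Proof of Theorem 3

Rescale so that $\tau=1$. Put $\theta=4\ln(8d)>8$ and $\epsilon=e^{-5\theta}=(8d)^{-20}$. We verify Lemma 2 with

$$b=1,\qquad\lambda=\theta,\qquad A=8,\qquad s(y)=\min(1,2/|y|).$$

Fix an entry $y=W_i$, and write $s=s(y)$ and $\bar y=sy\in[-2,2]$. Then $q_i(x)=|\bar y-sx|^2$ and $\bar y^2\le4\ell(y)$. By (4), $\mathbb E\,\ell(y)\le\epsilon$, and so $\Pr(|y|\ge t)\le\epsilon/t^2$ for $0<t\le1$.

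*Condition (8).* Since $\ell\in[0,1]$, convexity gives

$$Q:=\mathbb E\,e^{5\theta\ell(y)}\le1+\epsilon e^{5\theta}=2 .$$

Draw $y'$ from the law of $y$ reweighted by $e^{5\theta\ell(y)}/Q$. Let $\omega=\theta s(y')^2/2$ with probability $1/2$, and $\omega=0$ otherwise. From $|\bar y-sx|^2\ge s^2|x|^2/2-\bar y^2$, the left side of (8) is at most

$$\mathbb E\big[\theta s^2e^{5\theta\ell(y)}e^{-\theta s^2|x|^2/2}\big]=4Q\,\mathbb E\big[\omega e^{-\omega|x|^2}\big].$$

As $4Q\le8$, this proves (8).

*Condition (7).* Let $\chi(x)$ be its left side. We have $\omega\le\theta/2$, and $\omega=0$ with probability $1/2$. It is thus enough to show that

$$\chi(x)\le\tfrac12\big(1+e^{-\theta|x|^2/2}\big).\tag{11}$$

Suppose first that $|x|\ge1/2$. On $|y|\le1/8$, the exponent in $\chi$ is at most $\theta(1/64-9/64)$. Elsewhere it is at most $\theta$. So

$$\chi(x)\le e^{-\theta/8}+64\epsilon e^\theta<1/2 .$$

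Now suppose that $|x|<1/2$. We distinguish three events.

1. On $|y|<1-|x|$, the integrand is $e^{2\theta yu-\theta|x|^2}$. By symmetry, we may replace it by
$$\cosh(2\theta yu)\,e^{-\theta|x|^2}\le e^{-\theta|x|^2}+2\theta^2e^\theta\ell(y)|x|^2 .$$

2. On $|y|>1+|x|$, we have $|\bar y-sx|\ge1$, so the integrand equals $1$.

3. On $\big||y|-1\big|\le|x|$, we have $s=1$. Since $\ell$ is $2$-Lipschitz, the integrand is at most $e^{2\theta|x|}\le1+2\theta e^\theta|x|$. By monotonicity, the density of $|y|$ on $[1/2,\infty)$ is at most $4\Pr(|y|\ge1/4)\le64\epsilon$. This event therefore has probability at most $128\epsilon|x|$.

The last two events have total probability at most $4\epsilon$, and on them we use $1\le e^{-\theta|x|^2}+\theta|x|^2$. Adding the three contributions gives

$$\chi(x)\le e^{-\theta|x|^2}+\epsilon\big(2\theta^2e^\theta+256\theta e^\theta+4\theta\big)|x|^2\le e^{-\theta|x|^2}+|x|^2/4 .$$

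Since $|x|^2/4\le(1-e^{-\theta|x|^2})/2$, inequality (11) follows.

Lemma 2 and Markov's inequality now give

$$\Pr\Big(\sup_zG_1(F(z))>P/2\Big)\le(8d)^Pe^{-\theta P/2}=(8d)^{-P}.$$

The theorem follows from (2). ∎

### D. Proofs for the Examples

We need a partial converse of (2). Given $X$, let $n(t)=\#\{i:(W_i-X_i)^2>t\}$ and $c=B_\tau-P$. Suppose that, for some $\eta>0$,

$$n(\tau^2+\eta)\le c\le n(\tau^2-\eta).\tag{12}$$

Let $S$ keep the $c$ largest entries of $W-X$ in magnitude. Then

$$\|W-X-S\|_F^2\le E_\tau+\tau^2P-G_\tau(X)+\eta\,|n(\tau^2)-c| .\tag{13}$$

Indeed, keeping the $n(\tau^2)$ largest entries leaves the error $\sum_i\ell(W_i-X_i)-\tau^2n(\tau^2)$. By (12), each entry that must then be added or removed has a square within $\eta$ of $\tau^2$.

**Proof of Theorem 4.** Let $\nu=\mathbb E[g^2\mathbf 1_{|g|\le\tau}]$ and $f_a(g)=\ell(g)-\ell(g-a)$. As $a\to0$, the ratio $f_a(g)/a$ is bounded by $2\tau$ and converges almost surely to $2g\mathbf 1_{|g|\le\tau}$. Hence $\operatorname{Var}f_a(g)=(4\nu+o(1))a^2$.

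Moreover, $\mathbb E\,\ell(g-a)$ is smooth and even in $a$. Its second derivative at zero is $\mathbb E[\ell(g)(g^2-1)]=\mathbb E[g\,\ell'(g)]=2\nu$. So $\mathbb E f_a(g)=-(\nu+o(1))a^2$.

Take $a=\mu_d/\sqrt{\nu M}$. As $M\to\infty$, a sum of $M$ independent copies of $f_a(g)$ converges in law to $2\mu_dg-\mu_d^2$, with bounded second moments. The expected maximum of $d+1$ independent such sums therefore tends to $\mu_d^2>\tau^2$. Fix $M$ and $0<\gamma<\tau^2$ so that this expected maximum is at least $\tau^2+3\gamma$.

For small $\alpha$, choose disjoint sets $I_{j,l}\subset[N]$ of size $M$, where $1\le j\le P$ and $0\le l\le d$. Let $\pi_0,\dots,\pi_d$ be the Lagrange polynomials of degree $d$ for the nodes $0,\dots,d$. Define

$$F(z)=a\sum_{j,l}\pi_l(z_j)\,\mathbf 1_{I_{j,l}} .$$

For each $j$, choose $z_j\in\{0,\dots,d\}$ to select the set with the largest gain, and let $X=F(z)$. By the law of large numbers, $G_\tau(X)\ge(\tau^2+2\gamma)P$ with probability tending to one.

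The matrix $X$ has only $MP$ non-zero entries, so $|n(\tau^2)-c|\le(M+1)P$. Set $\eta=\gamma/(M+1)$. Take $\alpha$ so small that $\alpha(M+1)$ is below both $\Pr(\tau^2<g^2\le\tau^2+\eta)$ and $\Pr(\tau^2-\eta<g^2\le\tau^2)$. Then (12) holds with probability tending to one, and (13) bounds the error by $E_\tau-\gamma P$. ∎

**Proof of Theorem 5.** Let $a=\min(\tau,1-\tau)/2$. We take $L=a\mathbf 1v^\top$, where each $v_j\in\{-1,1\}$ maximizes the gain of column $j$. Here $P=2m$.

For $w$ uniform on $[-1,1]$, we have $\mathbb E\,\ell(w\pm a)=\mathbb E\,\ell(w)$, because $\tau^2-\ell$ is supported on $[-\tau,\tau]$ and $\tau+a\le1$. The two candidate gains $Y_+$ and $Y_-$ of a column thus have mean zero. Their difference is a sum of $m$ independent copies of a bounded, centered, non-constant variable. By the central limit theorem, there is $\gamma>0$ such that, for large $m$,

$$\mathbb E\max(Y_+,Y_-)=\tfrac12\,\mathbb E|Y_+-Y_-|\ge4\gamma\sqrt m .$$

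The columns are independent and these maxima have variance $O(m)$. So $G_\tau(L)\ge3\gamma m^{3/2}$ with probability tending to one.

Fix $t$ with $|t-\tau|\le a$. For either sign, the number of entries in a column with $|W_i\mp a|>t$ is binomial with parameters $m$ and $1-t$. Its expected absolute deviation from $(1-t)m$ is at most $\sqrt m/2$. We sum these deviations over both signs and all columns. By Chebyshev's inequality, with probability tending to one and for all choices of $v$,

$$|n(t^2)-(1-t)m^2|\le2m^{3/2}.$$

Also, $c=B_\tau-2m$ is within $m^{3/2}$ of $(1-\tau)m^2$ with probability tending to one.

For a small fixed $\eta\le\gamma/3$, apply these estimates at $t^2=\tau^2$ and $t^2=\tau^2\pm\eta$. They give (12) and $|n(\tau^2)-c|\le3m^{3/2}$. By (13), the error is at most

$$E_\tau+2m\tau^2-3\gamma m^{3/2}+\gamma m^{3/2}\le E_\tau-\gamma m^{3/2}$$

for large $m$. ∎
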